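\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}

\title[An envelope proof in two-sided singular control]{An envelope proof of the Baurdoux--Yamazaki theorem on two-sided singular control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A spectrally negative L\'evy process with finite mean is pushed up and down, at unit costs whose sum is positive, with the aim of minimizing the discounted running and control costs. The running cost is piecewise smooth, has polynomial growth and, after a linear correction, is first convex decreasing and then increasing. Baurdoux and Yamazaki proved that reflection at two barriers, the upper one possibly infinite, is optimal under a unimodality condition that holds for convex running costs. We give a short proof of their theorem. The candidate value function is built as an upper envelope of explicit solutions of linear equations, so that smooth fit, the generator and It\^o's formula are not needed. The proof also shows that the unimodality condition can be dropped when the process starts at or below the upper barrier.

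\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 49J40
\end{abstract}

\maketitle

\section{Introduction}

In two-sided singular control, a random process may be moved in either direction at a price proportional to the displacement, while a running cost $f$ accrues according to its position. The controller seeks the smallest expected discounted total. Inventories and cash balances are the standard applications. For Brownian motion and convex $f$, Harrison and Taksar \cite{HT} showed that it is optimal to reflect the process at two barriers.

This paper concerns the spectrally negative L\'evy model of Baurdoux and Yamazaki \cite{BY}. Using the scale function, they selected levels $a^*<b^*\leq\infty$ and proved that reflection at these levels is optimal if $b^*=\infty$ or if a unimodality condition holds. Convexity of $f$ implies the condition (\cite[Theorems 4.2, 5.1 and 5.2]{BY}). Their proof establishes smooth fit according to the path variation, applies It\^o's formula with localization, and checks a variational inequality. The hard part is the generator inequality at points $x>b^*$. Adapting an idea from \cite{HY,Loeffen}, they compare the candidate with the cost of a second strategy whose upper barrier is $x$. This takes two lemmas on the corresponding lower barrier and a term-by-term estimate of the generator over four regions. The case $b^*=\infty$ relies on the one-sided problem solved in \cite{Y17}. The method is surveyed in \cite{Y16}.

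Later work allows jumps of both signs but assumes convexity. Noba and Yamazaki \cite{NY} treat one-sided control. Mordecki and Oli\'u \cite{MO} treat two-sided control with positive unit costs, by solving a Dynkin game, proving regularity of its value and applying It\^o's formula. These results do not cover the nonconvex costs allowed in \cite{BY}.

We prove the whole theorem, under the standing Assumptions \ref{A1} and \ref{A2} below, in the following steps.
\begin{enumerate}
\item We reduce to a problem in which upward control is free and downward control has unit cost $K>0$. Each lower barrier $a$ gives an explicit function $w_a$ that satisfies a mean value identity. Its slope $u_a$ is nonincreasing in $a$.
\item We let $A(x)$ be the least $a$ for which $u_a\leq K$ on $[x,\infty)$, and take as candidate a function $w$ with slope $u_{A(x)}(x)$.
\item By its definition, $A$ is monotone. It follows that $w$ is touched from below at each point by a downward shift of some $w_a$. Hence $w$ satisfies a mean value inequality, and iterating this inequality bounds the cost of every strategy from below.
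\item We check that reflection at $a^*$ and $b^*$ attains the bound.
\end{enumerate}
Steps (2) and (3) replace both the smoothness analysis and the variational inequality. They make no distinction between bounded and unbounded variation, or between finite and infinite $b^*$. Nor do they use unimodality, and so we obtain optimality for every starting point $x\leq b^*$ without that condition (Theorem \ref{thm_below}). Unimodality enters only in Theorem \ref{thm_main}, to show that $w$ has slope $K$ above $b^*$. The results we import are the fluctuation identities \eqref{exit}, \eqref{resolvent}, \eqref{APP} and \eqref{Pist}, none of which concerns optimization.

Several ingredients come from earlier work. The functions $w_a$, the levels $a^*$ and $b^*$, and the idea of a comparison function that depends on the point are from \cite{BY}, as are the computations in Lemma \ref{lem_cost} and Theorem \ref{thm_convex}. The corrected cost $\tf$ and the level $\ua$ go back to \cite{BLS,Y17}. That a supremum of subsolutions is a subsolution is the principle of Perron's method; see \cite{BS} for its probabilistic form. The passage from monotonicity to an envelope is the single-crossing argument familiar from mechanism design \cite{Myerson}. Optimality for starting points below the barrier has analogues in dividend problems; see the discussion in \cite{APP} and, for diffusions, \cite{Saarinen}.

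Section \ref{sec_model} sets up the problem and recalls the scale function. Section \ref{sec_barrier} computes the cost of double barrier strategies and selects the barriers. Section \ref{sec_verif} proves the lower bound, and Section \ref{sec_suff} completes the proof of the theorem. Section \ref{sec_ex} contains two examples.

In what follows, ``increasing'' and ``decreasing'' are meant strictly, and $x\vee y$ and $x\wedge y$ denote the maximum and the minimum.

\section{Mathematical Formulation}\label{sec_model}

Let $X$ be a spectrally negative L\'evy process whose paths are not monotone. We write $\E_x$ for expectation when $X_0=x$, and put $\E:=\E_0$ and $\psi(s):=\log\E[e^{sX_1}]$ for $s\geq0$. Fix a discount rate $q>0$ and constants $C_U,C_D\in\R$ with
\[
K:=C_U+C_D>0.
\]
A strategy is a pair $\pi=(U,D)$ of nondecreasing right-continuous processes, adapted to the filtration of $X$, with $U_{0-}=D_{0-}=0$. It belongs to the admissible class $\Pi$ if $\E_x[\int_{[0,\infty)}e^{-qt}(\diff U_t+\diff D_t)]<\infty$ for all $x$. With $Y:=X+U-D$, the cost to be minimized over $\Pi$ is
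\[
v^\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}f(Y_t)\,\diff t+\int_{[0,\infty)}e^{-qt}(C_U\,\diff U_t+C_D\,\diff D_t)\Big].
\]
The next two assumptions are in force throughout.

\begin{assump}\label{A1}
\begin{enumerate}
\item The function $f$ is continuous and piecewise continuously differentiable, and $|f|$ is bounded by a polynomial.
\item For some $\oa\in\R$, the function $\tf(x):=f(x)+C_Uqx$ is decreasing and convex on $(-\infty,\oa)$, and increasing on $(\oa,\infty)$.
\end{enumerate}
\end{assump}

\begin{assump}\label{A2}
The mean $\mu:=\E[X_1]=\psi'(0+)$ is finite.
\end{assump}

In \cite{BY} it is also assumed that $\tf'$ stays away from zero near $+\infty$. We do not need this. Adding a constant to $f$ shifts all costs equally, so we may and do suppose that $\tf\geq0$.

For $\pi\in\Pi$, Fubini's theorem gives
\[
\E_x\Big[\int_0^\infty qe^{-qt}Y_t\,\diff t\Big]=x+\frac\mu q+\E_x\Big[\int_{[0,\infty)}e^{-qt}(\diff U_t-\diff D_t)\Big],
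\]
with absolutely convergent integrals. Substituting $f(y)=\tf(y)-C_Uqy$, we find
\begin{equation}\label{reduction}
v^\pi(x)=J^\pi(x)-C_U\Big(x+\frac\mu q\Big),
\end{equation}
where
\[
J^\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}\tf(Y_t)\,\diff t+K\int_{[0,\infty)}e^{-qt}\,\diff D_t\Big]\in[0,\infty].
\]
It therefore suffices to minimize $J^\pi$.

\subsection{Scale functions}

Let $\Phi$ be the positive root of $\psi(\Phi)=q$. The $q$-scale function $W$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, tends to infinity, and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi$. Its Stieltjes measure $W(\diff y)$ includes the mass $W(0)\geq0$ at zero. Put $Z(x):=1+q\int_0^xW(y)\,\diff y$.

Let $\tau_y^+$ and $\tau_y^-$ be the first passage times of $X$ above and below $y$. By \cite[Theorems 3.12 and 8.1]{Kyp}, for $y\geq0$ and $x>0$,
\begin{equation}\label{exit}
\frac{W(x-y)}{W(x)}=\E\big[e^{-q\tau_y^+}1_{\{\tau_y^+<\tau_{y-x}^-\}}\big]
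\qquad\text{and}\qquad \E\big[e^{-q\tau_y^+}\big]=e^{-\Phi y}.
\end{equation}
Consequently, for $y\geq0$,
\begin{equation}\label{ratio}
x\mapsto\frac{W(x-y)}{W(x)}\ \text{ is nondecreasing on $(0,\infty)$ and tends to } e^{-\Phi y}.
\end{equation}
By \cite[Corollary 8.9]{Kyp}, if $h$ vanishes on a left half-line and $\int e^{-\Phi y}|h(y)|\,\diff y<\infty$, then
\begin{equation}\label{resolvent}
\E_x\Big[\int_0^\infty e^{-qt}h(X_t)\,\diff t\Big]=\int_\R\Big(\frac{e^{\Phi(x-y)}}{\psi'(\Phi)}-W(x-y)\Big)h(y)\,\diff y,\qquad x\in\R.
\end{equation}

\section{The double barrier strategies}\label{sec_barrier}

For $a<b<\infty$, the strategy $\pi_{a,b}=(U^{a,b},D^{a,b})$ is Skorokhod reflection on $[a,b]$. The controlled process $Y^{a,b}$ is moved to the nearest point of $[a,b]$ at time zero and is kept in that interval, with $U^{a,b}$ acting only at $a$ and $D^{a,b}$ only at $b$. For $x\leq b$ and bounded measurable $h$ on $[a,b]$, \cite[Theorem 1]{APP} and \cite[Theorem 1]{Pistorius} give, respectively,
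\begin{align}
\E_x\Big[\int_{[0,\infty)}e^{-qt}\,\diff D^{a,b}_t\Big]&=\frac{Z(x-a)}{qW(b-a)},\label{APP}\\
\E_x\Big[\int_0^\infty e^{-qt}h(Y^{a,b}_t)\,\diff t\Big]&=\frac{Z(x-a)}{qW(b-a)}\int_{[0,b-a]}h(b-y)\,W(\diff y)\notag\\
&\qquad-\int_a^bW(x-y)h(y)\,\diff y.\label{Pist}
\end{align}
(The case $x<a$ reduces to $x=a$.) By \eqref{APP} and the relation $U^{a,b}=Y^{a,b}-X+D^{a,b}$, we have $\pi_{a,b}\in\Pi$. The strategy $\pi_{a,\infty}$ consists of $U^{a,\infty}_t:=\sup_{s\leq t}(a-X_s)\vee0$ and $D^{a,\infty}:=0$. It is admissible because $U^{a,\infty}\leq U^{a,b}$. We write $v_{a,b}$ and $J_{a,b}$ for the two costs of $\pi_{a,b}$.

For $a\leq\oa$ and $x\in\R$, define
\begin{align}
u_a(x)&:=-\int_a^\infty W(x-y)\tf'(y)\,\diff y,\notag\\
w_a(x)&:=\frac{\tf(a)}q+\int_{-\infty}^xu_a(y)\,\diff y
=\frac{\tf(a)}q-\int_a^\infty W(x-y)\big(\tf(y)-\tf(a)\big)\,\diff y.\label{wa}
\end{align}
The last equality is Fubini's theorem. The function $u_a(x)$ is jointly continuous in $(a,x)$ and vanishes for $x\leq a$. Also $u_{\oa}\leq0$, and for $a<a'\leq\oa$,
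\begin{equation}\label{mono}
u_a(x)-u_{a'}(x)=\int_a^{a'}W(x-y)|\tf'(y)|\,\diff y\geq0,\quad\text{strictly if }x>a.
\end{equation}

\begin{lemma}\label{lem_cost}
For $a\leq\oa$ and $a<b<\infty$,
\[
J_{a,b}(x)=w_a(x)+\frac{K-u_a(b)}{qW(b-a)}\,Z(x-a),\qquad x\leq b,
\]
and $J_{a,b}(x)=J_{a,b}(b)+K(x-b)$ for $x>b$.
\end{lemma}

\begin{proof}
Take $h=\tf-\tf(a)$ in \eqref{Pist}. By Fubini's theorem, the integral against $W(\diff y)$ equals $-u_a(b)$. Now add $\tf(a)/q$ and $K$ times \eqref{APP}. From $x>b$, the strategy begins with a jump to $b$.
\end{proof}

\begin{lemma}\label{lem_mean}
For $a\leq\oa$, $x\in\R$ and $t\geq0$,
\[
w_a(x)=\E_x\Big[\int_0^te^{-qs}\tf(X_s\vee a)\,\diff s+e^{-qt}w_a(X_t)\Big].
\]
\end{lemma}

\begin{proof}
Taking $h=\tf(\cdot\vee a)-\tf(a)$ in \eqref{resolvent} gives, for a finite constant $k_a$,
\begin{equation}\label{potential}
\E_x\Big[\int_0^\infty e^{-qs}\tf(X_s\vee a)\,\diff s\Big]=w_a(x)+k_ae^{\Phi x}.
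\end{equation}
By the Markov property, the left side satisfies the asserted identity in place of $w_a$. Subtract $k_ae^{\Phi x}=\E_x[e^{-qt}k_ae^{\Phi X_t}]$.
\end{proof}

\subsection{Existence of $(a^*,b^*)$}

For $a\leq\oa$, let
\[
H(a):=\int_a^\infty e^{-\Phi(y-\oa)}\tf'(y)\,\diff y.
\]
Integration by parts shows that $H$ is finite. It is continuous and increasing, with $H(\oa)>0$. Convexity bounds $\tf'$ above by a negative constant near $-\infty$, so $H(-\infty)=-\infty$. Thus $H$ has a unique zero $\ua<\oa$.

\begin{lemma}\label{lem_sign}
Let $a\leq\oa$.
\begin{enumerate}
\item If $u_a(y)\geq0$, then $u_a\geq0$ on $(-\infty,y]$.
\item As $x\to\infty$, $u_a(x)$ tends to $+\infty$ if $a<\ua$ and to $-\infty$ if $a>\ua$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $u_a\geq0$ on $(-\infty,\oa]$. For $x>\oa$,
\[
\frac{u_a(x)}{W(x-\oa)}=-\int_a^\infty\frac{W(x-z)}{W(x-\oa)}\,\tf'(z)\,\diff z.
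\]
By \eqref{ratio}, the ratio in the integrand is nonincreasing in $x$ for $z<\oa$, where $\tf'\leq0$, and nondecreasing in $x$ for $z>\oa$, where $\tf'\geq0$. Its limit is $e^{-\Phi(z-\oa)}$. So the left side is nonincreasing and, by monotone convergence, tends to $-H(a)$. Both claims follow.
\end{proof}

We can now define the function on which the proof rests:
\begin{equation}\label{defA}
A(x):=\min\{a\leq\oa:\ u_a\leq K\text{ on }[x,\infty)\},\qquad x\in\R.
\end{equation}
The set in \eqref{defA} is closed, contains $\oa$, and is bounded below by $\ua$ because of Lemma \ref{lem_sign}(2). It grows with $x$. Hence $A$ is well defined and \emph{nonincreasing}. For $a\geq\ua$ we have $u_a=0$ on $(-\infty,\ua]$, so on that half-line $A$ takes the constant value
\[
a^*:=\min\{a\leq\oa:\ u_a\leq K\text{ on }\R\}.
\]
In particular, $\ua\leq A\leq a^*\leq\oa$.

\begin{lemma}\label{lem_exist}
One of the following holds.
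\begin{description}
\item[Case 1] $\ua<a^*<\oa$, and the equation $u_{a^*}(b)=K$ has a largest solution $b^*\in(a^*,\infty)$.
\item[Case 2] $a^*=\ua$. We then set $b^*:=\infty$.
\end{description}
In both cases, $A(x)=a^*$ for all real $x\leq b^*$.
\end{lemma}

\begin{proof}
If $a^*=\ua$, there is nothing to prove. Otherwise choose $\ua<a_1<a_2<\cdots$ tending to $a^*$, and $y_n$ with $u_{a_n}(y_n)>K$. By \eqref{mono}, all $y_n$ and all solutions of $u_{a^*}=K$ lie in $\{u_{a_1}\geq K\}$, which is compact by Lemma \ref{lem_sign}(2). Any limit point of $(y_n)$ is a solution, so a largest solution $b^*$ exists. Since $K>0$, we have $a^*<\oa$ and $b^*>a^*$. Finally, \eqref{mono} gives $u_a(b^*)>K$ for all $a<a^*$, whence $A(b^*)=a^*$.
\end{proof}

The function $\Gamma(a,b)$ of \cite{BY} equals $K-u_a(b)$, so these are the cases and the levels of \cite[Lemma 3.3]{BY}.

\section{Verification Lemma}\label{sec_verif}

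Our candidate for the minimal value of $J^\pi$ is
\[
w(x):=\frac{\tf(a^*)}q+\int_{-\infty}^xu_{A(y)}(y)\,\diff y,\qquad x\in\R.
\]
By Lemma \ref{lem_exist}, $w(x)=w_{a^*}(x)$ for $x\leq b^*$. We also put $g:=\tf(\cdot\vee\ua)$. The shape of $\tf$ gives $\tf(\cdot\vee a)\leq g\leq\tf$ for $\ua\leq a\leq\oa$, and
\begin{equation}\label{dom}
0\leq g(y)\leq g(\ua)+g(z),\qquad y\leq z.
\end{equation}

\begin{theorem}[Verification lemma]\label{thm_verif}
For every $\pi\in\Pi$ and $x\in\R$, we have $w(x)\leq J^\pi(x)$.
\end{theorem}

The proof uses two properties of $w$.

\begin{lemma}\label{lem_slope}
We have $0\leq u_{A(x)}(x)\leq K$ for all $x$. Thus $w$ is nonnegative, nondecreasing and $K$-Lipschitz.
\end{lemma}

\begin{proof}
The upper bound is part of \eqref{defA}. If $a<A(x)$, then $u_a(y)>K$ for some $y\geq x$, and so $u_a(x)\geq0$ by Lemma \ref{lem_sign}(1). Let $a\uparrow A(x)$.
\end{proof}

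\begin{lemma}\label{lem_env}
For $x\in\R$ and $t\geq0$,
\[
w(x)\leq\E_x\Big[\int_0^te^{-qs}g(X_s)\,\diff s+e^{-qt}w(X_t)\Big].
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $a:=A(x)$. The function $w-w_a$ is a primitive of $y\mapsto u_{A(y)}(y)-u_a(y)$. Since $A$ is nonincreasing, \eqref{mono} shows that this difference is nonpositive for $y<x$ and nonnegative for $y>x$. Hence $w-w_a$ attains its global minimum $m$ at $x$. On $(-\infty,\ua]$ it equals $(\tf(a^*)-\tf(a))/q$, which is nonpositive because $a\leq a^*\leq\oa$. Therefore
\[
w\geq w_a+m\ \text{ on }\R,\qquad w(x)=w_a(x)+m,\qquad m\leq0.
\]
By Lemma \ref{lem_mean} and $g\geq\tf(\cdot\vee a)$, the expectation in the statement is at least
\[
w_a(x)+e^{-qt}m\geq w_a(x)+m=w(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_verif}]
We may assume that $J^\pi(x)<\infty$. Fix $n,\delta>0$, and let $\xi:=(U\wedge n)-D$ and $t_k:=k\delta$. We claim that, for every integer $k\geq0$,
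\begin{equation}\label{iterate}
w(x)\leq\E_x\Big[\int_0^{t_k}e^{-qs}g(X_s+\xi_{\delta\lfloor s/\delta\rfloor})\,\diff s+K\int_{[0,t_k]}e^{-qs}\,\diff D_s+e^{-qt_k}w(X_{t_k}+\xi_{t_k})\Big].
\end{equation}
For $k=0$, this holds because $w(x)\leq w(x+\xi_0)+KD_0$ by Lemma \ref{lem_slope}. To pass from $k$ to $k+1$, condition on the past at time $t_k$ and apply Lemma \ref{lem_env} at the point $X_{t_k}+\xi_{t_k}$ with $t=\delta$. Then use Lemma \ref{lem_slope} in the form
\[
w(X_{t_{k+1}}+\xi_{t_k})\leq w(X_{t_{k+1}}+\xi_{t_{k+1}})+K(D_{t_{k+1}}-D_{t_k}),
\]
and note that $e^{-qt_{k+1}}(D_{t_{k+1}}-D_{t_k})\leq\int_{(t_k,t_{k+1}]}e^{-qs}\,\diff D_s$. This proves \eqref{iterate}.

Let $k\to\infty$. The last term contributes nothing in the limit, since $0\leq w(X_t+\xi_t)\leq w(0)+K(|X_t|+n)$ and $\E_x|X_t|=O(t)$.

Next let $\delta\to0$. On each path, $\xi_{\delta\lfloor s/\delta\rfloor}\to\xi_s$ for all but countably many $s$. By \eqref{dom}, the first integrand is at most $e^{-qs}(g(\ua)+g(X_s+n))$, which is integrable by \eqref{potential}. Dominated convergence yields
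\[
w(x)\leq\E_x\Big[\int_0^\infty e^{-qs}g\big(X_s+(U_s\wedge n)-D_s\big)\,\diff s+K\int_{[0,\infty)}e^{-qs}\,\diff D_s\Big].
\]

Finally let $n\to\infty$. Now \eqref{dom} provides the bound $e^{-qs}(g(\ua)+g(Y_s))$, which is integrable because $g\leq\tf$ and $J^\pi(x)<\infty$. The first integrand converges to $e^{-qs}g(Y_s)\leq e^{-qs}\tf(Y_s)$, and the theorem follows.
\end{proof}

\begin{theorem}\label{thm_below}
Under Assumptions \ref{A1} and \ref{A2}, the strategy $\pi_{a^*,b^*}$ is optimal for every real starting point $x\leq b^*$, and for such $x$,
\begin{equation}\label{value}
\inf_{\pi\in\Pi}v^\pi(x)=-C_U\Big(x+\frac\mu q\Big)+\frac{\tf(a^*)}qZ(x-a^*)-\int_{a^*}^\infty W(x-y)\tf(y)\,\diff y.
\end{equation}
In Case 2, this covers all $x\in\R$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_verif}, \eqref{reduction} and \eqref{wa}, it is enough to show that $J_{a^*,b^*}(x)\leq w_{a^*}(x)$. In Case 1, this is Lemma \ref{lem_cost} with $u_{a^*}(b^*)=K$.

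In Case 2, $Y^{a^*,b}_t=Y^{a^*,\infty}_t$ as soon as $b>\sup_{s\leq t}Y_s^{a^*,\infty}$. Fatou's lemma thus gives $J_{a^*,\infty}(x)\leq\liminf_{b\to\infty}J_{a^*,b}(x)$. We have $0\leq u_{a^*}\leq K$ by Lemma \ref{lem_slope}, and $W(b-a^*)\to\infty$. By Lemma \ref{lem_cost}, the limit is $w_{a^*}(x)$.
\end{proof}

\section{Sufficient condition for optimality above the upper barrier}\label{sec_suff}

It remains to treat $x>b^*$ in Case 1, for which we use the following condition.

\begin{assump}\label{A3}
For every $a<\oa$, there is $\tilde b(a)\in[a,\infty]$ such that $u_a$ is nondecreasing on $[a,\tilde b(a))$ and nonincreasing on $[\tilde b(a),\infty)$.
\end{assump}

Assumption 5.1 of \cite{BY} says that $\Gamma(a,\cdot)=K-u_a$ is nonincreasing up to some point, possibly infinite, and increasing afterwards. It therefore implies Assumption \ref{A3}.

\begin{theorem}\label{thm_convex}
Every convex $f$ satisfying Assumption \ref{A1} also satisfies Assumption \ref{A3}.
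\end{theorem}

\begin{proof}
Take $\tf'$ right-continuous and let $\rho\geq0$ be its Stieltjes measure. Inserting $\tf'(y)=\tf'(a)+\rho((a,y])$ into the definition of $u_a$ and using Fubini's theorem, we get
\[
u_a(x)=-\int_a^xW(y-a)\Big[\tf'(a)+\int_{(a,\infty)}\frac{W(y-z)}{W(y-a)}\,\rho(\diff z)\Big]\diff y,\qquad x\geq a.
\]
By \eqref{ratio}, the bracket is nondecreasing in $y$. It is thus nonpositive up to some point, possibly infinite, and positive afterwards.
\end{proof}

We arrive at the theorem of Baurdoux and Yamazaki.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{A1} and \ref{A2} hold. In Case 1, suppose also that Assumption \ref{A3} holds, as it does when $f$ is convex. Then
\[
v_{a^*,b^*}(x)=\inf_{\pi\in\Pi}v^\pi(x)\qquad\text{for all }x\in\R.
\]
This function is given by \eqref{value} for $x\leq b^*$, and equals $v_{a^*,b^*}(b^*)+C_D(x-b^*)$ for $x>b^*$.
\end{theorem}

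\begin{proof}
By Theorem \ref{thm_below}, we may suppose that Case 1 holds and $x>b^*$. Let $a<A(x)$. Then $u_a(y)>K$ for some $y\geq x$, while $u_a(b^*)\geq u_{a^*}(b^*)=K$ by \eqref{mono}. As $x$ lies between $b^*$ and $y$, Assumption \ref{A3} gives $u_a(x)\geq K$. Letting $a\uparrow A(x)$, we obtain $u_{A(x)}(x)=K$.

So $w$ has slope $K$ on $(b^*,\infty)$. By Lemma \ref{lem_cost}, $J_{a^*,b^*}$ has the same slope there, and the same value at $b^*$. Hence $J_{a^*,b^*}=w$, and Theorem \ref{thm_verif} and \eqref{reduction} finish the proof.
\end{proof}

\section{Examples}\label{sec_ex}

\subsection{Convex case}
Let $f$ be convex. Since $H(\ua)=0$, identity \eqref{resolvent} gives
\[
u_{\ua}(x)=\E_x\Big[\int_0^\infty e^{-qt}\tf'(X_t)1_{\{X_t>\ua\}}\,\diff t\Big].
\]
The function $\tf'1_{(\ua,\infty)}$ is bounded below and never exceeds its limit $\tf'(\infty)\in(0,\infty]$. By Fatou's lemma as $x\to\infty$, we get $\sup u_{\ua}=\tf'(\infty)/q$. Case 1 means that this supremum exceeds $K$, so it holds exactly when $f'(\infty)>qC_D$. This contains the criteria for piecewise quadratic and piecewise linear costs in \cite[Section 6]{BY}.

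\subsection{A nonconvex case}
Assumption \ref{A3} cannot simply be deleted from Theorem \ref{thm_main}. Let $C_U=0$ and $\ell:=\Phi^{-1}\log(2-e^{-\Phi})>0$. Choose
\[
0<C_D=K<\int_0^\ell W(y)\,\diff y\qquad\text{and}\qquad 0<\varepsilon<1\wedge(qK).
\]
Let $f$ be continuous, with $f(0)=0$ and with slopes $-1$, $1$ and $\varepsilon$ on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, respectively. Assumption \ref{A1} holds with $\oa=0$, and $H(\ua)=0$ reads $e^{-\Phi\ua}=2-(1-\varepsilon)e^{-\Phi}$. Thus $-\ua>\ell$ and $u_{\ua}(0)=\int_0^{-\ua}W(y)\,\diff y>K$, so Case 1 holds.

As $x\to\infty$, we have $v_{a^*,b^*}(x)=Kx+O(1)$. Because $f$ is $1$-Lipschitz, doing nothing costs at most
\[
\frac{f(x)}q+\int_0^\infty e^{-qt}\,\E|X_t|\,\diff t=\frac{\varepsilon x}q+O(1).
\]
Hence $\pi_{a^*,b^*}$ is not optimal for large $x$, although it is optimal for every $x\leq b^*$ by Theorem \ref{thm_below}.

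\begin{thebibliography}{99}

\bibitem{APP} F.~Avram, Z.~Palmowski and M.~R.~Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.}, 17:156--180, 2007.

\bibitem{BY} E.~J.~Baurdoux and K.~Yamazaki. Optimality of doubly reflected L\'evy processes in singular control. \emph{Stochastic Process. Appl.}, 125:2727--2751, 2015. Statements are numbered as in arXiv:1408.0847.

\bibitem{BS} E.~Bayraktar and M.~S\^irbu. Stochastic Perron's method for Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 51:4274--4294, 2013.

\bibitem{BLS} A.~Bensoussan, R.~H.~Liu and S.~P.~Sethi. Optimality of an $(s,S)$ policy with compound Poisson and diffusion demands: a quasi-variational inequalities approach. \emph{SIAM J. Control Optim.}, 44:1650--1676, 2005.

\bibitem{HT} J.~M.~Harrison and M.~I.~Taksar. Instantaneous control of Brownian motion. \emph{Math. Oper. Res.}, 8:439--453, 1983.

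\bibitem{HY} D.~Hern\'andez-Hern\'andez and K.~Yamazaki. Games of singular control and stopping driven by spectrally one-sided L\'evy processes. \emph{Stochastic Process. Appl.}, 125:1--38, 2015.

\bibitem{Kyp} A.~E.~Kyprianou. \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, Berlin, 2006.

\bibitem{Loeffen} R.~L.~Loeffen. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.}, 18:1669--1680, 2008.

\bibitem{MO} E.~Mordecki and F.~Oli\'u. Two sided long-time optimization singular control problems for L\'evy processes and Dynkin's games. arXiv:2403.05731.

\bibitem{Myerson} R.~B.~Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6:58--73, 1981.

\bibitem{NY} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. \emph{Math. Oper. Res.}, doi:10.1287/moor.2022.1298; arXiv:2008.03021.

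\bibitem{Pistorius} M.~R.~Pistorius. On doubly reflected completely asymmetric L\'evy processes. \emph{Stochastic Process. Appl.}, 107:131--143, 2003.

\bibitem{Saarinen} H.~Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.

\bibitem{Y17} K.~Yamazaki. Inventory control for spectrally positive L\'evy demand processes. \emph{Math. Oper. Res.}, 42:212--237, 2017.

\bibitem{Y16} K.~Yamazaki. Optimality of two-parameter strategies in stochastic control. arXiv:1605.04995.

\end{thebibliography}

\end{document}
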